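\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\redqueen}{\textsc{RedQueen}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}

\title{Smart Broadcasting Without a Model of the Feeds:\\ Online Algorithms and the Optimal Ratio $e/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who wants her posts to remain visible rarely knows how her followers' feeds will evolve. How much does this ignorance cost her? The optimality theorem for the \redqueen{} algorithm asserts that it costs nothing, for Hawkes feeds and a quadratic loss. We show that this holds only in a special case, and we replace the theorem by guarantees that are valid for arbitrary feeds, any number of followers and any time-varying significance. For every monotone subadditive loss, such as position over time or time away from the top, we give an online algorithm that pays at most $e/2\approx1.359$ times the cost of an oracle that knows the future. This constant is the best possible, even for one follower with a Poisson feed. For the quadratic objective, on which \redqueen{} can lose an unbounded factor, we prove an upper bound of $2.54$ and a lower bound of $e/2$. We also characterize the losses that admit an exactly optimal online algorithm, and the shapes of loss that admit a constant factor.
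\end{abstract}

\section{Introduction}

Each story that enters a follower's feed pushes a broadcaster's latest post one place down. She can return to the top by posting again, but posting is costly, and the effort is wasted if a wave of other stories is about to arrive. How well can she time her posts if she knows nothing about the stories to come?

This ``when-to-post'' problem was examined empirically by Spasojevic et al.~\cite{spasojevic}, and Karimi et al.~\cite{karimi} computed posting rates in advance for Poisson feeds with known rates. Zarezade, Upadhyay, Rabiee and Gomez-Rodriguez~\cite{redqueen} cast it as the control of a posting intensity $u(t)$, with running cost $\frac12s(t)r^2(t)+\frac12qu^2(t)$ and final penalty $\frac12r^2$, where $r(t)$ is the rank of the latest post. Their main theorem, which reappears as Theorem~6 of~\cite{steering}, states that for a Hawkes feed the optimal intensity is $\sqrt{s(t)/q}\,r(t)$. The resulting algorithm, \redqueen, is attractive because it uses no parameter of the feed. Both papers leave other losses open. Later methods cover more general objectives through variational inference~\cite{wang} or reinforcement learning~\cite{tpprl}, but they need a model of the feeds or samples from them. We know of no approximation guarantee for these methods.

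In this paper, we determine what can be guaranteed without any model. A correction is needed first. The cost-to-go proposed in~\cite{redqueen,steering} is affine in $r$, so it cannot meet the quadratic terminal condition, and it solves the Bellman equation only when $s$ is constant. As a result, \redqueen{} can be worse than optimal by an arbitrary factor (Section~\ref{sec:lower}). Its formula is correct for one follower, constant significance and a matching linear penalty. There we show that it is optimal for \emph{every} feed, and we find all losses for which such a universally optimal policy exists (Theorem~\ref{thm:exact}). For other losses, we bound the worst-case ratio between the cost of an online policy and that of an oracle who sees the whole feed in advance:

\begin{center}
\begin{tabular}{llll}
\toprule
Class of losses & Our algorithms & Lower bound & Statements\\
\midrule
Subadditive & $e/2$ & $e/2$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
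Quadratic, as in~\cite{redqueen} & $2.54$ & $e/2$ & Theorems~\ref{thm:quad} and~\ref{thm:lower}\\
Subadditive up to a factor $K$ & $27K/16$ & $K$ & Theorem~\ref{thm:quad}, Proposition~\ref{prop:K}\\
\bottomrule
\end{tabular}
\end{center}

\noindent The upper bounds do not depend on the number of followers, their significances, the horizon or $q$. The first row covers both quality measures used in the experiments of~\cite{redqueen}, position over time and time at the top, with the latter counted as a loss for time spent elsewhere. The analysis rests on two ideas:
\begin{itemize}
\item[I.] The oracle's intensity is bracketed by solutions of scalar Riccati equations. For subadditive losses, the upper end of the bracket is the intensity that would be optimal if no further story arrived, and this can be computed online.
\item[II.] Our main algorithm cuts that intensity into layers, one per arrival. It discounts each layer according to the probability, over its own randomness, that it has not posted since that arrival. The analysis then becomes an inequality for a quadratic form, which we verify one pair of layers at a time.
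\end{itemize}

\xhdr{Further related work}
If each post has a fixed price, the problem resembles TCP acknowledgment. There the optimal ratio is $2$ for deterministic algorithms~\cite{dooly} and $e/(e-1)$ for randomized ones~\cite{karlin,seiden}, and general delay costs have been studied recently~\cite{bhore}. Those algorithms act at instants of their choice, which is impossible at finite cost when the intensity is priced quadratically. From that literature we borrow the idea of steering an algorithm by its own probability distribution~\cite{buchbinder,karlin}. Convex prices for a service rate, and potential functions that measure how far an algorithm lags behind the optimum, are familiar from speed scaling~\cite{bansal}. The model and the form of its Bellman equation come from~\cite{redqueen}, and the verification argument for controlled intensities is classical~\cite{bremaud}.

\section{Preliminaries}

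We collect the facts about point processes and Riccati equations that we need. Time runs over $[0,T]$, and differential relations between absolutely continuous functions hold almost everywhere.

\xhdr{Temporal point processes}
A counting process $N$ has intensity $u\ge0$, with respect to some filtration, if $\EE\int Z\,dN=\EE\int Zu\,dt$ for all nonnegative predictable $Z$~\cite{bremaud}. Fix $t'$ and let $S(t)$ be the probability of no event in $(t',t]$. Then $-\dot S(t)=\EE[u(t)\,\II(\text{no event in }(t',t))]\le (S(t)\,\EE u^2(t))^{1/2}$ by the Cauchy--Schwarz inequality. Integrating the derivative of $\sqrt{S+\epsilon}$ and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:survival}
1-\sqrt{S(t'')}\le\frac12\int_{t'}^{t''}\big(\EE u^2(t)\big)^{1/2}dt .
\end{equation}

\xhdr{Riccati equations}
For a bounded measurable $f\ge0$ and a number $P\ge0$, let $\Y[f,P]$ be the unique nonnegative solution of
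\begin{equation}\label{eq:riccati}
-\dot y=f-\tfrac12y^2,\qquad y(T)=P .
\end{equation}
The following properties hold on any interval (all proofs are in the Appendix).

\begin{proposition}\label{prop:riccati}
(i) If $y\ge0$, $-\dot y\le f-\frac12y^2$ and $y(T)\le P$, then $y\le\Y[f,P]$. If the last two hypotheses are reversed, so is the conclusion.
(ii) $\Y$ is nondecreasing in $(f,P)$, and $\Y[\alpha f+\tilde f,\alpha P+\tilde P]\le\alpha\Y[f,P]+\Y[\tilde f,\tilde P]$ for $\alpha\ge1$.
(iii) If $f=0$ on $[t,L]$, then $\Y[f,P](t)\le2/(L-t)$.
\end{proposition}

\section{Problem Formulation}

We describe the feeds and ranks, then the losses, and finally the guarantee that we seek.

\xhdr{Feeds and visibility}
The broadcaster has $n$ followers. A \emph{feed} $F$ is a finite sequence of arrival times $0\le t_1<\dots<t_m\le T$ together with nonzero vectors $\xb_1,\dots,\xb_m\in\mathbb N_0^n$. The vector $\xb_j$ counts the stories by other users that each follower receives at time $t_j$. An arrival at time $0$ encodes the initial ranks. Put $t_0=0$ and $t_{m+1}=T$, let $k(t)$ be the number of arrivals in $[0,t]$, and write
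\[
\xb_{i,j}=\xb_{i+1}+\dots+\xb_j\qquad(i\le j).
\]
The broadcaster posts according to a counting process $N$ with intensity $u$. Her \emph{state} $I(t)$ starts at $0$ and jumps to $k(t)$ whenever she posts. An arrival does not change it. Stories are shown newest first, so the vector of her ranks is $\rb(t)=\xb_{I(t),k(t)}$, where rank $0$ is the top.

\xhdr{Losses}
A \emph{loss} is a pair of functions $c(\rb,t)$ and $\phi(\rb)$ that vanish at $\rb=0$ and are nondecreasing in every coordinate of $\rb$, with $c(\rb,\cdot)$ bounded and measurable for each $\rb$. The cost of $u$ on the feed $F$ is
\begin{equation}\label{eq:cost}
C(u,F)=\EE\Big[\phi(\rb(T))+\int_0^T\Big(c(\rb(t),t)+\frac q2u^2(t)\Big)dt\Big].
\end{equation}
Dividing $c$ and $\phi$ by $q>0$ changes no ratio of costs, so we take $q=1$ unless $q$ is displayed.

A loss is \emph{$(\alpha,\beta)$-subadditive} if $f(\xb+\yb)\le\alpha f(\xb)+\beta f(\yb)$ for all $\xb,\yb$, whenever $f=\phi$ or $f=c(\cdot,t)$. We say \emph{$K$-subadditive} if $\alpha=\beta=K\ge1$, and \emph{subadditive} if $K=1$. For arbitrary significances $s_l(t)\ge0$, position over time $\sum_ls_l(t)r_l$ and time away from the top $\sum_ls_l(t)\II(r_l\ge1)$ are subadditive, as is every monotone norm of $\rb$. The \emph{quadratic loss} of~\cite{redqueen},
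\begin{equation}\label{eq:quadratic}
c(\rb,t)=\frac12\sum_{l=1}^ns_l(t)r_l^2,\qquad\phi(\rb)=\frac12\sum_{l=1}^nr_l^2,\qquad q>0\text{ arbitrary},
\end{equation}
is $(\alpha,\frac{\alpha}{\alpha-1})$-subadditive for every $\alpha>1$.

\xhdr{The when-to-post problem}
Let $\OPT(F)$ be the infimum of $C(u,F)$ over all intensities, chosen with full knowledge of $F$.\footnote{Our oracle pays the cost in Eq.~\ref{eq:cost}, like any other policy. The oracle used as a baseline in~\cite{redqueen} pays a fixed price per post instead.} An \emph{online policy} knows the loss and $T$. It sets $u(t)$ as a measurable function of the time, the arrivals so far, its own earlier posts and private randomness. It is \emph{$R$-competitive} if $C(u,F)\le R\cdot\OPT(F)$ for every feed $F$. We want $R$ as small as possible.

This guarantee covers random feeds with any law, provided that, as in~\cite{redqueen}, the feed does not react to the broadcaster's posts. Indeed, conditioning on $F$ shows that every policy has expected cost at least $\EE\,\OPT(F)$. An $R$-competitive policy is therefore within a factor $R$ of the optimal control for all Poisson, Hawkes and other feed laws at once.

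\section{Stochastic Optimal Control Algorithms}

We first solve the oracle's problem and bound its solution. We then use these bounds to treat, in turn, the losses that can be optimized exactly, subadditive losses and the quadratic loss.

\xhdr{Optimizing with an oracle}
Fix a feed. For $t\ge t_i$, the losses in state $i$ are $c_i(t)=c(\xb_{i,k(t)},t)$ and $\phi_i=\phi(\xb_{i,m})$. The Bellman equation for the cost-to-go $J_i(t)$ reads
\begin{equation}\label{eq:hjb}
-\dot J_i=c_i-\tfrac12w_i^2,\qquad w_i(t)=J_i(t)-J_{k(t)}(t),\qquad J_i(T)=\phi_i .
\end{equation}

\begin{lemma}\label{lem:oracle}
Eq.~\ref{eq:hjb} has a solution with each $J_i$ absolutely continuous on $[t_i,T]$ and $J_0(t)\ge\dots\ge J_{k(t)}(t)$. For any such solution and any intensity $u$,
\begin{equation}\label{eq:excess}
C(u,F)=J_0(0)+\frac12\,\EE\int_0^T\big(u(t)-w_{I(t)}(t)\big)^2dt .
\end{equation}
Hence $\OPT(F)=J_0(0)$, and the oracle posts with intensity $w_i(t)$ in state $i$.
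\end{lemma}

We compare $w_i$ with the following solutions of Eq.~\ref{eq:riccati}:
\[
h(\rb,t)=\Y[c(\rb,\cdot),\phi(\rb)](t),\qquad h_i(t)=h(\xb_{i,k(t)},t),\qquad H_i=\Y[c_i,\phi_i].
\]
By Lemma~\ref{lem:oracle}, $h(\rb,t)$ is both the optimal remaining cost and the optimal intensity at ranks $\rb$ if no story arrives after $t$. It depends only on the loss. For example, if $c(\rb,\cdot)$ is a constant $\rho^2/2>0$, then
\[
h(\rb,t)=\rho\,\frac{\phi(\rb)+\rho\tanh(\rho(T-t)/2)}{\rho+\phi(\rb)\tanh(\rho(T-t)/2)} .
\]
The function $H_i$ depends on future arrivals and is used only in the analysis. By Proposition~\ref{prop:riccati}, both $h_i$ and $H_i$ are nonincreasing in $i$, and $h_i\le H_i$.

\begin{lemma}\label{lem:bracket}
For $i\le k=k(t)$ we have $H_i(t)-H_k(t)\le w_i(t)\le H_i(t)$. If the loss is subadditive, then also $w_i(t)\le h_i(t)$.
\end{lemma}

\xhdr{Optimizing exactly}
Eq.~\ref{eq:excess} shows that an online policy can match the oracle only if the oracle makes no use of the future. This happens for exactly one family of losses.

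\begin{theorem}\label{thm:exact}
A $1$-competitive online policy exists if and only if there is an absolutely continuous $\bb:[0,T]\to[0,\infty)^n$ such that, for all $\rb$ and almost all $t$,
\[
c(\rb,t)=\tfrac12(\bb(t)\cdot\rb)^2-\dot\bb(t)\cdot\rb,\qquad\phi(\rb)=\bb(T)\cdot\rb .
\]
In that case $u(t)=\bb(t)\cdot\rb(t)$ is optimal on every feed.
\end{theorem}

If $c=\frac12\sum_ls_l(t)r_l^2$, comparing coefficients gives $\dot\bb=0$, $b_l^2=s_l$ and $b_lb_{l'}=0$ for $l\ne l'$. So at most one follower may matter and her significance must be constant. With $q$ restored, the penalty must be $\sqrt{sq}\,r$, and the optimal intensity is then the \redqueen{} intensity $\sqrt{s/q}\,r(t)$.

\xhdr{Optimizing a subadditive loss}
By Lemma~\ref{lem:bracket}, the oracle's intensity lies in $[0,h_i]$. Our algorithm responds to a new arrival at half strength, and it moves to full strength as it becomes less likely that the arrival is still unanswered. Let
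\[
\kappa(\xi)=\frac1{\max\{1,2\sqrt\xi\}}\in[\tfrac12,1],\qquad0\le\xi\le1 .
\]
Let $p_i(t)$ be the probability that the algorithm is in state $i$ on the given feed, and let $S_j=p_0+\dots+p_j$. With $k=k(t)$, the intensity in state $i$ and the evolution of these probabilities are
\begin{equation}\label{eq:layers}
u_i=\sum_{j=i}^{k-1}\kappa(S_j)\,(h_j-h_{j+1}),\qquad\dot p_i=-u_ip_i\quad(i<k),\qquad p_k=1-S_{k-1},
\end{equation}
where $S_{-1}=0$. Between arrivals this is an ordinary differential equation with a Lipschitz right-hand side, and it keeps $p$ a probability vector. Its solution depends only on the arrivals so far, and not on the posts that were actually sampled. Since $u_i\le h_i$, posts can be sampled by thinning~\cite{lewis}, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{The function $h$, computed from the loss}
$k\gets0$;\ $I\gets0$;\ $p_0\gets1$\;
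At each arrival, record its vector and set $k\gets k+1$, $p_k\gets0$\;
Between arrivals, evolve $p_0,\dots,p_k$ by Eq.~\ref{eq:layers} and draw candidate times at rate $h_I(t)$\;
At a candidate time $t$, with probability $u_I(t)/h_I(t)$, post and set $I\gets k$\;
\caption{Layered broadcasting for a subadditive loss.}\label{alg:main}
\end{algorithm}

To analyze the algorithm, define the convex functions
\[
\psi(\xi)=\begin{cases}\xi,&\xi\le\frac14,\\[2pt] \frac12e^{2\sqrt\xi-1}-\frac14,&\xi\ge\frac14,\end{cases}
\qquad A(\xi)=\psi(\xi)+\frac\xi4 ,
\]
which satisfy $\psi'\ge1$, $A(0)=0$ and $A(1)=e/2$. Our potential is
\begin{equation}\label{eq:potential}
\Phi(t)=\sum_{i=0}^{k(t)}\big(A(S_i)-A(S_{i-1})\big)J_i-\frac14\sum_{i=0}^{k(t)}p_iH_i .
\end{equation}
It starts at no more than $\frac e2\OPT(F)$. The next lemma is what makes it decrease at least as fast as the algorithm spends, for any future allowed by Lemma~\ref{lem:bracket}. In the lemma, the states are laid out on $[0,1)$ according to their probabilities.

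\begin{lemma}\label{lem:key}
Let $h\ge0$ be a nonincreasing step function on $[0,1)$, and let $\sigma_x$ be the length of $\{h>x\}$. Put $u(\xi)=\int_0^{h(\xi)}\kappa(\sigma_x)\,dx$ and $U(\xi)=\int_0^\xi u$. If a number $z\ge0$ and step functions $H,w$ satisfy $H\ge\max\{h,z\}$ and $H-z\le w\le h$, then
\begin{equation}\label{eq:key}
\int_0^1\Big[\frac18H^2-\frac14u(H-z)-\frac12u^2-\frac12A'w^2+w\,(UA')'\Big]d\xi\ \ge\ 0 .
\end{equation}
\end{lemma}

This yields our main result.

\begin{theorem}\label{thm:main}
For any number of followers and any subadditive loss, Algorithm~\ref{alg:main} satisfies $C(u,F)\le\frac e2\OPT(F)$ on every feed $F$.
\end{theorem}

\xhdr{Optimizing the quadratic loss}
Without subadditivity, later stories can amplify the harm done by earlier ones, and $w_i$ may exceed $h_i$. Here we use the policy
\begin{equation}\label{eq:feedback}
u(t)=\tfrac34\,h(\rb(t),t),
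\end{equation}
which, like \redqueen, stores only the current ranks. We analyze it by coupling its posts with those of the oracle.

\begin{lemma}\label{lem:coupling}
Let $\alpha\ge\frac32$ and $\beta,\beta'\ge1$. If the loss is both $(\alpha,\beta)$-subadditive and $(\frac34\alpha,\beta')$-subadditive, then the policy in Eq.~\ref{eq:feedback} is $R$-competitive with
\[
R=\max\Big\{\frac{15}{16}+\frac\alpha2,\ \ \frac{27}{16}\beta,\ \ \beta'+\frac9{16}\beta\Big\}.
\]
\end{lemma}

For the quadratic loss take $(\alpha,\beta,\beta')=(\frac{16}5,\frac{16}{11},\frac{12}7)$. The three terms are then $\frac{203}{80}$, $\frac{27}{11}$ and $\frac{195}{77}$, all below $2.54$. For a $K$-subadditive loss take $(\alpha,\beta,\beta')=(\frac32K,K,K)$. This proves the following theorem.

\begin{theorem}\label{thm:quad}
The policy in Eq.~\ref{eq:feedback} is $2.54$-competitive for the quadratic loss, for any number of followers, any significances, and any $q$ and $T$. It is $\frac{27}{16}K$-competitive for every $K$-subadditive loss.
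\end{theorem}

With constant significances and no final penalty, a closed formula has a better guarantee.

\begin{proposition}\label{prop:norm}
If $c=\frac12\sum_ls_lr_l^2$ with constant $s_l$, and $\phi=0$, then $u(t)=\frac23\big(\sum_ls_lr_l^2(t)/q\big)^{1/2}$ is $\frac32$-competitive.
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

\subsection{Lower bounds for every online policy}

\xhdr{The constant $e/2$}
The hard case is a follower who is offline for a long time and then looks at her feed. The broadcaster would like to wait for the last story before that moment, but she cannot tell which story is the last. Let $\eb_1$ denote a single story for the first follower.

\begin{theorem}\label{thm:lower}
For every $R<e/2$ there is a $\Theta$ with the following property. Suppose that, for some $L\le T$, the loss satisfies $c(\cdot,t)=0$ on $[0,L]$ and $L\,h(\eb_1,L)\ge\Theta$. Then for every online policy there is a Poisson feed for the first follower, with a smooth rate, on which its expected cost exceeds $R$ times that of an online policy tailored to this rate. In particular, no online policy is $R$-competitive.
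\end{theorem}

The hypothesis can be met by position over time, by time away from the top and by the quadratic loss. It suffices that a long enough period of zero significance be followed by a period of positive significance, or by a final penalty. Thus Theorem~\ref{thm:main} is sharp. Moreover, these Poisson feeds belong to the model of~\cite{redqueen}. So even within that model, no formula that ignores the parameters of the feed can guarantee a factor below $e/2$ for the quadratic loss.

\xhdr{Dependence on the shape of the loss}
Some form of subadditivity is necessary.

\begin{proposition}\label{prop:K}
Let $K>1$. (i) For every $R<K$, some $K$-subadditive loss admits no $R$-competitive online policy. (ii) Let $f$ be nondecreasing with $f(0)=0$, and suppose that $f(\xb+\yb)>K(f(\xb)+f(\yb))$ for some $\xb,\yb$. Then for $T=2$, $c=0$ and $\phi$ a suitable multiple of $f$, no online policy is $R$-competitive with $R<\sqrt K/6$.
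\end{proposition}

Together with Theorem~\ref{thm:quad}, this gives a dichotomy. The losses $c=s(t)f$, $\phi=Pf$ of a given shape $f$ admit a common finite ratio if and only if $f$ is $K$-subadditive for some $K$. Every power $\sum_lr_l^\gamma$ with $\gamma>0$ qualifies. The loss $\II(r\ge D)$ for dropping out of the top $D$ positions qualifies only for $D=1$.

\subsection{Lower bounds for \redqueen}

Take the quadratic loss with $q=T=1$, given initial ranks and no later stories. This is the model of~\cite{redqueen} with feed intensity zero. If $c(\rb(0),\cdot)$ is a constant $\rho^2/2$, Proposition~\ref{prop:riccati} gives $\OPT=h(\rb(0),0)\le\rho+2$.

\xhdr{One follower}
Let the initial rank be $r$ and let $s=r^{-2}$. \redqueen{} posts at rate $1$ until its first post, so its expected penalty is $r^2/(2e)$, whereas $\OPT\le3$.

\xhdr{Multiple followers}
Let all $n$ initial ranks and significances equal $1$. The intensity $\sum_l\sqrt{s_l/q}\,r_l$ proposed in~\cite{redqueen} equals $n$ until the first post. Its running cost alone is $\frac{n+1}2(1-e^{-n})$, whereas $\OPT\le\sqrt n+2$. The ratio is at least of order $\sqrt n$, and this remains true if the final penalty is dropped.

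\section{Conclusions}

We have given guarantees for the when-to-post problem that need no assumption on the law of the feeds. Exact optimality is possible only for the losses of Theorem~\ref{thm:exact}. For the class of subadditive losses, the price of not knowing the feeds is exactly $e/2$, and an explicit algorithm attains it.

For the quadratic loss we have not found the exact constant, which lies between $e/2$ and $2.54$. Two other questions remain. Algorithm~\ref{alg:main} keeps a record of every arrival, and we do not know whether $e/2$ can be reached with bounded memory. It would also be interesting to treat feeds that respond to the broadcaster's posts.

\begin{thebibliography}{99}
\small
\bibitem{bansal} N.~Bansal, H.-L.~Chan, and K.~Pruhs. Speed scaling with an arbitrary power function. In \emph{SODA}, 2009.
\bibitem{bhore} S.~Bhore, M.~Paw{\l}owski, and S.~W.~Umboh. Online TCP acknowledgment under general delays. arXiv:2604.13428, 2026.
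\bibitem{bremaud} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{buchbinder} N.~Buchbinder, K.~Jain, and J.~Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In \emph{ESA}, 2007.
\bibitem{dooly} D.~R.~Dooly, S.~A.~Goldman, and S.~D.~Scott. On-line analysis of the TCP acknowledgment delay problem. \emph{Journal of the ACM}, 48(2), 2001.
\bibitem{karimi} M.~R.~Karimi, E.~Tavakoli, M.~Farajtabar, L.~Song, and M.~Gomez-Rodriguez. Smart broadcasting: Do you want to be seen? In \emph{KDD}, 2016.
\bibitem{karlin} A.~R.~Karlin, C.~Kenyon, and D.~Randall. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. \emph{Algorithmica}, 36(3), 2003.
\bibitem{lewis} P.~A.~W.~Lewis and G.~S.~Shedler. Simulation of nonhomogeneous Poisson processes by thinning. \emph{Naval Research Logistics Quarterly}, 26(3), 1979.
\bibitem{seiden} S.~S.~Seiden. A guessing game and randomized online algorithms. In \emph{STOC}, 2000.
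\bibitem{spasojevic} N.~Spasojevic, Z.~Li, A.~Rao, and P.~Bhattacharyya. When-to-post on social networks. In \emph{KDD}, 2015.
\bibitem{tpprl} U.~Upadhyay, A.~De, and M.~Gomez-Rodriguez. Deep reinforcement learning of marked temporal point processes. In \emph{NeurIPS}, 2018.
\bibitem{wang} Y.~Wang, G.~Williams, E.~Theodorou, and L.~Song. Variational policy for guiding point processes. In \emph{ICML}, 2017.
\bibitem{steering} A.~Zarezade, A.~De, U.~Upadhyay, H.~R.~Rabiee, and M.~Gomez-Rodriguez. Steering social activity: A stochastic optimal control point of view. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1802.07244.
\bibitem{redqueen} A.~Zarezade, U.~Upadhyay, H.~R.~Rabiee, and M.~Gomez-Rodriguez. RedQueen: An online algorithm for smart broadcasting in social networks. In \emph{WSDM}, 2017. arXiv:1610.05773.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

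\subsection*{Proof of Proposition~\ref{prop:riccati}}
An integrating factor gives the following \emph{sign rule}: if $\theta$ is bounded, $-\dot D+\theta D\ge0$, and $D\ge0$ at the right end of an interval, then $D\ge0$ on the whole interval. For (i), apply it to $D=\pm(\Y[f,P]-y)$ with $\theta=(\Y[f,P]+y)/2$. Monotonicity follows from (i). So does the inequality in (ii), since $(\alpha y+\tilde y)^2\ge\alpha y^2+\tilde y^2$ for $y,\tilde y\ge0$ and $\alpha\ge1$. For (iii), the solution satisfies $y(t)=y(L)/(1+y(L)(L-t)/2)$. \qed

\subsection*{Proof of Lemma~\ref{lem:oracle}}
We construct the solution on $[t_k,t_{k+1}]$ for $k=m,m-1,\dots,0$. The values $J_0\ge\dots\ge J_k$ at the right end are already known. Keep $J_k$ constant, as required by $c_k=w_k=0$. For $i<k$, let $J_i-J_k$ solve the Riccati equation with source $c(\xb_{i,k},\cdot)$. Proposition~\ref{prop:riccati}(ii) shows that the ordering is preserved.

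The $w_i$ are bounded, so both sides of Eq.~\ref{eq:excess} are infinite if $\EE\int u^2=\infty$. Otherwise, note that $J_{I(t)}(t)$ is continuous at arrivals and drops by $w_{I(t^-)}(t)$ at a post. Hence
\[
\EE\,\phi(\rb(T))=J_0(0)+\EE\int_0^T\big(\tfrac12w_I^2-c_I-uw_I\big)dt .
\]
Adding $\EE\int(c_I+\frac12u^2)\,dt$ to both sides gives Eq.~\ref{eq:excess}. \qed

\subsection*{Proof of Lemma~\ref{lem:bracket}}
Between arrivals, $w_i$ and $H_i$ solve the same Riccati equation, and $w_i(T)=H_i(T)$. At an arrival time $t_j$ with $j>i$, the function $H_i$ is continuous, and the left limit of $w_i$ is $J_i-J_{j-1}\le J_i-J_j=w_i(t_j)$. Backward induction and Proposition~\ref{prop:riccati} give $w_i\le H_i$.

Now fix $t$ and hold the index $k=k(t)$ fixed. On $[t,T]$ let $D=J_i-J_k=w_i-w_k\ge0$ and $\hat D=H_i-H_k\ge0$. They agree at $T$, we have $D(t)=w_i(t)$, and
\[
-\dot D=c_i-c_k-\tfrac12(w_i+w_k)D,\qquad-\dot{\hat D}=c_i-c_k-\tfrac12(H_i+H_k)\hat D .
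\]
Therefore
\[
-\frac d{dt}(D-\hat D)+\tfrac12(w_i+w_k)(D-\hat D)=\tfrac12(H_i+H_k-w_i-w_k)\hat D\ge0,
\]
and the sign rule gives $D\ge\hat D$, which is the lower bound.

If the loss is subadditive, then $c_i-c_k\le c(\xb_{i,k},\cdot)$ on $[t,T]$ and $D(T)\le\phi(\xb_{i,k})$. Since $w_i+w_k\ge D$, we get $-\dot D\le c(\xb_{i,k},\cdot)-\frac12D^2$. Proposition~\ref{prop:riccati}(i) gives $D(t)\le h(\xb_{i,k},t)$. \qed

\subsection*{Proof of Theorem~\ref{thm:exact}}
If the loss has the stated form, then
\[
J_i(t)=\bb(t)\cdot\xb_{i,k(t)}+\sum_{j>k(t)}\bb(t_j)\cdot\xb_j
\]
is continuous at arrivals, is nonincreasing in $i$, and solves Eq.~\ref{eq:hjb} with $w_i=\bb\cdot\xb_{i,k(t)}$. By Lemma~\ref{lem:oracle}, $u=\bb\cdot\rb$ is optimal.

Conversely, take a $1$-competitive online policy, nonzero vectors $\xb,\yb$ and a time $t\in(0,T]$. Let $F$ consist of $\xb$ at time $0$, and let $F'$ consist of $\xb$ at time $0$ and $\yb$ at time $t$. By Eq.~\ref{eq:excess}, on either feed the probability of no post up to time $t'$ is $\exp(-\int_0^{t'}w_0)$. The policy is online, so these probabilities agree for $t'<t$. The two functions $w_0$ are continuous on $[0,t)$, and hence they coincide there. Their left limits at $t$ are $h(\xb,t)$ for $F$ and $J_0(t)-J_1(t)=h(\xb+\yb,t)-h(\yb,t)$ for $F'$. Thus $h(\cdot,t)$ is additive for $t>0$, and by continuity for $t=0$. So $h(\rb,t)=\bb(t)\cdot\rb$ with $\bb$ nonnegative and absolutely continuous. Substituting in Eq.~\ref{eq:riccati} gives the stated form. \qed

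\subsection*{Proof of Lemma~\ref{lem:key}}
Write $\theta=1/\kappa(\xi)\in[1,2]$ and $E=e^{\theta-1}\ge1$. On all of $[0,1]$,
\begin{equation}\label{eq:identities}
\psi'(\xi)=\kappa E,\qquad\psi(\xi)=\xi\kappa^2(2E-1),\qquad\xi\kappa^2\le\tfrac14,\qquad A''=\psi''=\frac{2(\theta-1)}{\theta^2}\,\psi' .
\end{equation}
In particular $A$ is increasing and convex, so $A(\xi)\le\xi A'(\xi)$. Also
\[
\frac{A''}{A'}=\frac{2(\theta-1)}{\theta^2}\cdot\frac{\psi'}{\psi'+1/4}
\]
is nondecreasing in $\xi$, since both factors are nonnegative and nondecreasing for $\theta\in[1,2]$. Finally, $h/2\le u\le h$.

\xhdr{Step 1: the worst $H$}
The integrand in Eq.~\ref{eq:key} is nondecreasing in $H$ for $H\ge u$. So we may replace $H$ by $\max\{h,z\}=z+g$, where $g=(h-z)^+$. The hypotheses imply $g\le w\le h$.

\xhdr{Step 2: the worst $w$}
At each $\xi$, the terms containing $w$ form the concave function $Q(w)=w(uA'+UA'')-\frac12A'w^2$. Its minimum over $[g,h]$ is at an endpoint, and
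\[
Q(h)-Q(g)=(h-g)\,A'\,\Big[u+U\frac{A''}{A'}-\frac{h+g}2\Big].
\]
Where $h\le z$, we have $g=0$, and the bracket is nonnegative because $u\ge h/2$. On $[0,\sigma_z)$, where $h>z$, the bracket equals $UA''/A'-(h-u)+z/2$. This is nondecreasing in $\xi$, because $h-u=\int_0^h(1-\kappa(\sigma_x))\,dx$ is nonincreasing. So the minimum is attained at $h$ on an initial interval and at $g$ afterwards. We may therefore assume that
\[
w=g+z\,\II_{[0,V)}\qquad\text{for some }V\in[0,\sigma_z].
\]

\xhdr{Step 3: decomposition into layers}
For $x>0$ put $\kappa_x=\kappa(\sigma_x)$, $\theta_x=1/\kappa_x$, $E_x=e^{\theta_x-1}$, $u_x=\kappa_x\II_{[0,\sigma_x)}$, $U_x(\xi)=\kappa_x\min\{\xi,\sigma_x\}$ and
\[
(H_x,g_x,w_x)=\begin{cases}(1,\ 0,\ \II_{[0,V)}),&x<z,\\ (\II_{[0,\sigma_x)},\ \II_{[0,\sigma_x)},\ \II_{[0,\sigma_x)}),&x>z.\end{cases}
\]
Integrating these functions over $x$ gives $u$, $U$, $H$, $g$ and $w$. The left side of Eq.~\ref{eq:key} is a quadratic form in these five functions, so it equals $\iint_{0<y<x}B(x,y)\,dy\,dx$, where
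\[
B(x,y)=\int_0^1\Big[\tfrac14H_xH_y-\tfrac14(u_xg_y+u_yg_x)-u_xu_y-A'w_xw_y+w_x(U_yA')'+w_y(U_xA')'\Big]d\xi .
\]
We show that $B(x,y)\ge0$. We use that $y<x$ implies $\sigma_x\le\sigma_y$ and $\frac12\le\kappa_y\le\kappa_x$, and that $\int_0^W(U_xA')'=\kappa_x\min\{W,\sigma_x\}A'(W)$.

\emph{Case $y<x<z$.} Here $V\le\sigma_z\le\sigma_x$, so
\[
B=\big[\tfrac14-\kappa_x\kappa_y\sigma_x\big]+\big[(\kappa_x+\kappa_y)VA'(V)-A(V)\big].
\]
The first bracket is nonnegative because $\kappa_x^2\sigma_x\le\frac14$. The second is nonnegative because $\kappa_x+\kappa_y\ge1$.

\emph{Case $z<y<x$.} By Eq.~\ref{eq:identities},
\begin{align*}
B&=\tfrac14\sigma_x-\tfrac14(\kappa_x+\kappa_y)\sigma_x-\kappa_x\kappa_y\sigma_x-A(\sigma_x)+\kappa_y\sigma_xA'(\sigma_x)+\kappa_x\sigma_xA'(\sigma_y)\\
&=\sigma_x\big[\kappa_y\psi'(\sigma_x)+\kappa_x\psi'(\sigma_y)-\kappa_x\kappa_y\big]-\psi(\sigma_x)
=\sigma_x\kappa_x\Big[\frac{E_x+E_y-1}{\theta_y}-\frac{2E_x-1}{\theta_x}\Big].
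\end{align*}
The last bracket vanishes when $\theta_y=\theta_x$. Its derivative in $\theta_y$ has the sign of $(\theta_y-1)E_y-(E_x-1)$. This is nonnegative for $\theta_y\ge\theta_x$, because $(\theta_y-1)E_y\ge E_y-1$. So $B\ge0$.

\emph{Case $y<z<x$.} With $W=\min\{V,\sigma_x\}$,
\begin{align*}
B&=\tfrac14\sigma_x-\tfrac14\kappa_y\sigma_x-\kappa_x\kappa_y\sigma_x-A(W)+\kappa_y\sigma_xA'(\sigma_x)+\kappa_xWA'(V)\\
&=\sigma_x\big[\tfrac14+\kappa_y\kappa_x(E_x-1)\big]-A(W)+\kappa_xWA'(V).
\end{align*}
Now use $\kappa_y\ge\frac12$, $WA'(V)\ge A(W)$ and $A(W)\le A(\sigma_x)=\sigma_x[\kappa_x^2(2E_x-1)+\frac14]$. This gives
\[
B\ge\sigma_x\Big[\tfrac14+\tfrac12\kappa_x(E_x-1)-(1-\kappa_x)\big(\kappa_x^2(2E_x-1)+\tfrac14\big)\Big]=\sigma_x\kappa_x(2E_x-1)\big(\kappa_x-\tfrac12\big)^2\ge0 .
\]
The three cases cover almost all pairs $y<x$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
The potential in Eq.~\ref{eq:potential} is absolutely continuous between arrivals. It is continuous at arrivals, because a new state enters with probability zero. Since $p_0(0)=1$ and $\psi'\ge1$,
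\[
\Phi(0)=\frac e2J_0(0)-\frac14H_0(0)\le\frac e2\OPT(F),\qquad
\Phi(T)=\sum_i\big(\psi(S_i)-\psi(S_{i-1})\big)\phi_i\ge\EE\,\phi(\rb(T)).
\]
Fix a time between arrivals. Define step functions $c,h,u,w,H$ on $[0,1)$ by giving them the values $c_i,h_i,u_i,w_i,H_i$ on $[S_{i-1},S_i)$, and put $z=H_k$. For $h_{j+1}\le x<h_j$ we have $\sigma_x=S_j$, and $h_k=0$. So $u$ is the function defined in Lemma~\ref{lem:key}. The other hypotheses of that lemma hold by Lemma~\ref{lem:bracket} and the remark preceding it.

For $i<k$ we have $\dot S_i=-U(S_i)$, so the weight $A(S_i)-A(S_{i-1})$ has derivative $-\int_{S_{i-1}}^{S_i}(UA')'$. The weights have a constant sum, $J_i=J_k+w_i$ and $w_k=0$. Together with Eq.~\ref{eq:hjb}, this gives
\[
-\frac d{dt}\sum_i\big(A(S_i)-A(S_{i-1})\big)J_i=\int_0^1\Big[A'\big(c-\tfrac12w^2\big)+w(UA')'\Big]d\xi .
\]
Probability flows from state $i$ to state $k$ at rate $u_ip_i$, so
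\[
\frac d{dt}\sum_ip_iH_i=\int_0^1\Big[\tfrac12H^2-c-u(H-z)\Big]d\xi .
\]
Hence $-\dot\Phi$ equals $\int_0^1(\psi'c+\frac12u^2)\,d\xi$ plus the left side of Eq.~\ref{eq:key}. By Lemma~\ref{lem:key} and $\psi'\ge1$,
\[
-\dot\Phi\ \ge\ \sum_ip_i\big(c_i+\tfrac12u_i^2\big).
\]
Integrating over $[0,T]$ gives $C(u,F)\le\Phi(0)\le\frac e2\OPT(F)$. \qed

\subsection*{Proof of Lemma~\ref{lem:coupling}}
\xhdr{The coupling}
Let $i$ be the state of the policy and $j$ that of the oracle. Put $a=h_i(t)$, so that their intensities are $u=\frac34a$ and $v=w_j(t)$. With $k=k(t)$, let the pair $(i,j)$ jump to $(k,k)$ at rate $\min\{u,v\}$, to $(k,j)$ at rate $(u-v)^+$, and to $(i,k)$ at rate $(v-u)^+$. This is a finite Markov chain with bounded rates, and each coordinate has the correct law.

Let $\Gamma=\frac43\alpha\ge2$ and $G_i=\Y[\beta c_i,\beta\phi_i]$, and define
\[
\Psi_{ij}(t)=\begin{cases}\Gamma h(\xb_{i,j},t)-G_j(t),&i\le j,\\ 2G_i(t)-3G_j(t),&i\ge j,\end{cases}
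\qquad
Z_{ij}(t)=\begin{cases}\beta c_j(t)-\Gamma c(\xb_{i,j},t),&i\le j,\\ 3\beta c_j(t)-2\beta c_i(t),&i\ge j.\end{cases}
\]
The two cases agree when $i=j$. Each $\Psi_{ij}$ is absolutely continuous in $t$, also across arrivals, and $Z_{ij}$ collects the loss terms in its derivative. Define $X$ by writing the drift of $\Psi$ along the chain, that is, its time derivative plus its expected rate of change through jumps, as $X+Z-\frac12a^2$. We claim that
\begin{equation}\label{eq:drift}
X\le\tfrac32v^2+\tfrac13(\Gamma-2)v^2 .
\end{equation}

\xhdr{Proof of the claim}
Write $b=G_j$ and $z=G_k$, so that $0\le z\le b$. If $i\le j$, write $d=h(\xb_{i,j},t)$. On $[t,T]$ we have $c(\xb_{i,k},\cdot)\le\alpha c(\xb_{i,j},\cdot)+\beta c_j$, and likewise for $\phi$. Proposition~\ref{prop:riccati}(ii) then gives
\[
0\le d\le a\le\alpha d+b .
\]
If $i>j$, write $y=G_i$. Monotonicity of $\Y$ and $\beta\ge1$ give $\max\{a,z\}\le y\le b$. The possible values of $\Psi$ after a jump are $\Psi_{kk}=-z$, $\Psi_{kj}=2z-3b$ and $\Psi_{ik}=\Gamma a-z$.

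Suppose first that $v\ge u$. Since $(v-\frac34a)a\le\frac13v^2$,
\[
X_0:=\tfrac12a^2+\Gamma(v-u)a\le v^2-(v-a)^2+\tfrac13(\Gamma-2)v^2 .
\]
If $i\le j$, then
\[
X=X_0+\Gamma d\big(\tfrac12d-v\big)+\big(vb-\tfrac12b^2\big)-vz\le X_0+\tfrac12v^2,
\]
because $\frac12d\le u\le v$. If $i>j$, then
\[
X=X_0+(y-v)^2-\tfrac32(b-v)^2+\tfrac12v^2-vz\le X_0+(a-v)^2+\tfrac12v^2,
\]
because $y\in[a,b]$. Eq.~\ref{eq:drift} follows in both cases.

Suppose now that $v\le u$, and put $\mu=(3v-2u)^+$. Then $\mu\le a$ and $\mu a\le\frac32v^2$. In particular, $x\mapsto\mu x-\frac12x^2$ is nonincreasing for $x\ge a$. If $i>j$, then
\[
X=\tfrac12a^2+y^2-\tfrac32b^2+3v(b-z)-2u(y-z).
\]
This is nonincreasing in $b$ for $b\ge v$, and $b\ge y\ge a\ge v$. Replacing $b$ by $y$ gives $X\le\frac12(a^2-y^2)+\mu y\le\mu a\le\frac32v^2$. If $i\le j$, let $\bar b=\min\{a,b\}$ and $\delta=a-\bar b$. Then
\[
X=\tfrac12(a^2-b^2)+(3v-2u)(b-z)-\Gamma\big(ud-\tfrac12d^2\big)\le\mu a+\big(a\delta-\tfrac12\delta^2\big)-\Gamma\big(ud-\tfrac12d^2\big),
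\]
where we used $\mu b-\frac12b^2\le\mu a-\frac12\bar b^2$. The expression $\Gamma(ud-\frac12d^2)$ is concave in $d$, and $d\in[\delta/\alpha,a]$. Its values at the two endpoints are $a\delta-\frac2{3\alpha}\delta^2$ and $\frac14\Gamma a^2$, and both are at least $a\delta-\frac12\delta^2$. So again $X\le\mu a\le\frac32v^2$. This proves the claim.

\xhdr{Conclusion}
Let $Z^\phi$ be the expression $Z$ with $\phi$ in place of $c$, so that $\Psi(T)=-Z^\phi$. Since $\Psi_{00}(0)\le0$, Dynkin's formula gives
\[
\EE\int_0^T\tfrac12a^2\,dt\le\EE\Big[Z^\phi+\int_0^T(X+Z)\,dt\Big].
\]
As $u^2=\frac9{16}a^2$, it follows that
\[
C(u,F)\le\EE\Big[\phi_i+\tfrac9{16}Z^\phi+\int_0^T\big(c_i+\tfrac9{16}Z+\tfrac9{16}X\big)dt\Big].
\]
By Eq.~\ref{eq:drift}, $\frac9{16}X\le(\frac{15}{16}+\frac\alpha2)\cdot\frac12v^2$. If $i\le j$, then
\[
c_i+\tfrac9{16}Z=c_i-\tfrac34\alpha\,c(\xb_{i,j},t)+\tfrac9{16}\beta c_j\le\big(\beta'+\tfrac9{16}\beta\big)c_j .
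\]
If $i>j$, then $c_i+\frac9{16}Z=(1-\frac98\beta)c_i+\frac{27}{16}\beta c_j\le\frac{27}{16}\beta c_j$. The same two bounds hold for $\phi$. Hence $C(u,F)\le R\,\EE[\phi_j+\int(c_j+\frac12v^2)\,dt]=R\cdot\OPT(F)$. \qed

\subsection*{Proof of Proposition~\ref{prop:norm}}
Take $q=1$ and write $\|\rb\|=(\sum_ls_lr_l^2)^{1/2}$. Use the coupling of the previous proof with $a=\|\xb_{i,k}\|$ and $u=\frac23a$. Let $d=\|\xb_{i,j}\|$ if $i\le j$ and $d=0$ otherwise, and let $\delta=a-d$. Monotonicity and the triangle inequality give $0\le\delta\le\min\{a,\|\xb_{j,k}\|\}$. The running cost of the policy plus the drift of the potential $2d$ is
\[
X=\tfrac{13}{18}a^2-2ud+2(v-u)^+\delta .
\]
If $v\le u$, then $X=\frac43a\delta-\frac{11}{18}a^2\le\frac8{11}\delta^2$. If $v\ge u$, then $X=2v\delta-\frac{11}{18}a^2\le\frac34v^2+(\frac43-\frac{11}{18})\delta^2$. In both cases $X\le\frac34(\delta^2+v^2)\le\frac32(c_j+\frac12v^2)$. The potential starts at zero and is nonnegative, so Dynkin's formula gives the result. \qed

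\subsection*{Proof of Theorem~\ref{thm:lower}}
We may assume $R\ge1$. Choose $\eta\in(0,1)$ with $R'=R/(1-\eta)<e/2$, and put
\[
\epsilon=\frac14-\frac{R'}{2e}>0,\qquad\Theta=5R'\epsilon^{-2}e^{R'/\epsilon}.
\]
A \emph{burst at $\tau$} is a smooth Poisson rate supported in $(L-\tau,L-(1-\eta)\tau)$, large enough that it produces no story with probability at most $\epsilon^2/2$. Given $L=\tau_1\ge\dots\ge\tau_j>0$, let $\mathcal P_j$ be the Poisson feed whose rate is the sum of bursts at $\tau_1,\dots,\tau_j$. A policy that knows this rate can stay silent until $L-(1-\eta)\tau_j$, when all bursts are over, and then use the intensity $h(\rb(t),t)$. By Proposition~\ref{prop:riccati}(iii), it pays at most $2/((1-\eta)\tau_j)$. Suppose, for a contradiction, that one online policy pays at most $2R'/\tau_j$ in expectation on every feed of this form.

Let $v_j=\frac{\tau_j}2\,\EE\int_0^{L-\tau_j}\frac12u^2\,dt$ under $\mathcal P_j$. This is the scaled effort spent before the last burst, and $v_j\le R'$ by assumption. We construct an infinite sequence with $\tau_j\ge Le^{-(j-1)}$ and $v_j\ge(j-1)\epsilon$, which is impossible. The case $j=1$ is trivial.

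Given $\tau_1,\dots,\tau_j$, write $\tau=\tau_j$ and $v=v_j$. Since $(j-1)\epsilon\le R'$, we have $\tau\ge Le^{-R'/\epsilon}$. Under $\mathcal P_j$, let
\[
f(\xi)=\frac\tau2\big(\EE u^2(L-\xi\tau)\big)^{1/2},\qquad0\le\xi\le1 .
\]
The expected effort in $(L-\tau,L-\xi\tau)$ is $\frac2\tau\int_\xi^1f^2$, so $v+\int_0^1f^2\le R'$. Adding a burst at $\tau_{j+1}=\xi\tau$ does not change the law of the feed or of the policy before $L-\xi\tau$. It therefore yields $v_{j+1}=\xi(v+\int_\xi^1f^2)$. It remains to find a $\xi\in[1/e,1]$ for which this is at least $v+\epsilon$.

If there is none, then $\int_\xi^1f^2\le(v+\epsilon)/\xi-v$ for all $\xi\in[1/e,1]$. The weight $\omega(\xi)=2\max\{\xi,1/e\}$ satisfies $\int_0^1\omega^{-1}=1$, and
\[
\int_0^1\omega f^2=\frac2e\int_0^1f^2+2\int_{1/e}^1\Big(\int_\xi^1f^2\Big)d\xi\le\frac2e(R'-v)+2\Big(\epsilon+\frac ve\Big)=\frac{2R'}e+2\epsilon=1-2\epsilon .
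\]
Hence $\int_0^1f\le\frac12\int_0^1(\omega f^2+\omega^{-1})\le1-\epsilon$. By Eq.~\ref{eq:survival}, with probability at least $\epsilon^2$ there is no post in $(L-\tau,L]$. So with probability at least $\epsilon^2/2$ the rank at time $L$ is positive. No story arrives after $L$, so on this event the conditional expected remaining cost is at least $h(\eb_1,L)$, by Lemma~\ref{lem:oracle} on $[L,T]$. The policy therefore pays at least
\[
\frac{\epsilon^2}2\cdot\frac\Theta L=\frac{5R'e^{R'/\epsilon}}{2L}>\frac{2R'}\tau ,
\]
contrary to our assumption. So the required $\xi$ exists, and the construction can always be continued. \qed

\subsection*{Proof of Proposition~\ref{prop:K}}
Take $T=2$ and $c=0$. Let $F$ consist of $\xb$ at time $0$, and let $F'$ consist of $\xb$ at time $0$ and $\yb$ at time $T$. Never posting shows that $\OPT(F)\le\phi(\xb)$. On $F'$ we have $J_1=\phi(\yb)$, and $J_0(0)-J_1(0)\le1$ by Proposition~\ref{prop:riccati}(iii). So $\OPT(F')\le1+\phi(\yb)$.

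An online policy has the same probability $\zeta^2$ of never posting on both feeds, where $\zeta\in[0,1]$. By Eq.~\ref{eq:survival} and the Cauchy--Schwarz inequality, $\EE\int_0^2\frac12u^2\ge(1-\zeta)^2$. If the policy is $R$-competitive, it follows that
\[
(1-\zeta)^2\le R\,\phi(\xb),\qquad\zeta^2\phi(\xb+\yb)\le R\,(1+\phi(\yb)).
\]
For (i), take two followers and $\phi(\rb)=P\,\II(r_2\ge1)\big(1+(K-1)\II(r_1\ge1)\big)$, which is $K$-subadditive. With $\xb=(1,0)$ and $\yb=(0,1)$ we get $\zeta=1$ and $R\ge KP/(1+P)$, which tends to $K$ as $P\to\infty$.

For (ii), choose the multiple $\phi$ of $f$ with $\phi(\xb+\yb)=\sqrt K$. Then $\phi(\xb)$ and $\phi(\yb)$ are at most $1/\sqrt K$. So $(1-\zeta)^2\le R/\sqrt K$ and $\zeta^2\le2R/\sqrt K$. Adding the square roots gives $R\ge\sqrt K/(1+\sqrt2)^2>\sqrt K/6$. \qed

\end{document}
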